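# Trade-off bounds and the stability radius in vector 0-1 problems: a proof by weighted means

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of Podkopaev's formula for the stability radius of a multiple criteria linear 0-1 problem with bounds on trade-offs. The feasible set and the nonnegative matrix encoding the bounds are fixed, at least one solution is inefficient, and the criterion coefficients are perturbed in the maximum norm. The proof rests on one observation: every fraction in the formula is a weighted mean of signed criterion coefficients. This gives a single identity containing both the lower and the upper bound on the radius.

**Keywords:** multiple objective optimization, 0-1 programming, bounds on trade-offs, stability radius, weighted mean

## 1 Introduction

The coefficients of an optimization model are seldom known exactly, so one needs to know how much error its solutions tolerate. In discrete optimization this is measured by a stability radius. The single criterion theory is surveyed by Sotskov, Leontiev and Gordeev [11]. For several criteria, see Emelichev et al. [4] and Emelichev and Podkopaev [5].

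Podkopaev [8] considered linear 0-1 problems in which bounds on trade-offs are imposed by a nonnegative linear transformation of the criteria. He found an exact formula for the level of perturbation, in the maximum norm, at which new efficient solutions appear. His is the only earlier proof of this formula for a general transformation that we know of. It establishes two inequalities separately. The first sets aside the case where the formula gives zero and then uses a chain of norm estimates. The second evaluates an explicit perturbation, with one argument for the competitors that dominate a given solution and another for those that do not.

In this paper we prove the same theorem by reading its fractions as weighted means. If all the averaged numbers drop by at most $t$, or by exactly $t$, then so does each mean, and so does any maximum of minima of such means. This one fact covers both inequalities and all competitors. No norm estimate has to be computed, and a zero radius needs no separate treatment. The proof uses no outside result.

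Several ingredients have precedents. The extremal perturbation is the one used in [8]. It is the most favourable scenario of interval optimization (see Aissi, Bazgan and Vanderpooten [1] and Crema [3, Remark 1]). Roland, De Smet and Figueira [10] construct an optimal maximum-norm adjustment making a given solution efficient. For one criterion, Friedlander [6, Lemmas 2.1 and 2.4] uses the linearity of the distance from a vertex of the cube to describe the radius by translated cones. The general principle that a monotone map commuting with the addition of constants is nonexpansive in the maximum norm is found in Crandall and Tartar [2]. What we contribute is the reading of Podkopaev's formula through means and the shorter proof that results.

## 2 The problem statement

Let $X\subseteq\{0,1\}^n$ with $|X|>1$, let $C\in\mathbf R^{k\times n}$, and write $N_k=\{1,\dots,k\}$. The initial problem is

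$$Cx\to\max_{x\in X}. \tag{1}$$

Following [7, 8], upper bounds $\alpha_{il}\in(0,\infty]$, $i\ne l$, on the trade-off coefficients are recorded in a matrix $\mathrm B=[\beta_{il}]_{k\times k}$, where $\beta_{il}=1/\alpha_{il}$, $1/\infty=0$ and $\beta_{ii}=1$. Problem (1) is then replaced by

$$\mathrm BCx\to\max_{x\in X}. \tag{2}$$

The interpretation of (2) in terms of trade-offs is explained in [7]. We need only that $\mathrm B$ is nonnegative and that each of its rows $\mathrm B_i$ is nonzero.

For a coefficient matrix $A\in\mathbf R^{k\times n}$, the solutions dominating $x\in X$ form the set

$$\pi_{\mathrm B}(x,A)=\{y\in X:\ \mathrm BAy\ge \mathrm BAx,\ \mathrm BAy\ne \mathrm BAx\}.$$

The solution $x$ is *B-efficient* if this set is empty. We write $P_{\mathrm B}(A)$ for the set of B-efficient solutions and $\bar P_{\mathrm B}(A)$ for its complement in $X$.

## 3 The stability radius

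Only $C$ is perturbed. Let $\|D\|_\infty$ be the largest absolute value of an entry of $D=[d_{lj}]\in\mathbf R^{k\times n}$, and let $\|z\|_1$ be the sum of the absolute values of the entries of a vector $z$. Put

$$\Omega_{\mathrm B}(C)=\{\varepsilon>0:\ P_{\mathrm B}(C+D)\subseteq P_{\mathrm B}(C)\ \text{ whenever }\ \|D\|_\infty<\varepsilon\}.$$

**Definition 1** *The stability radius $\rho_{\mathrm B}(C)$ is the supremum of $\Omega_{\mathrm B}(C)$, taken to be $0$ if this set is empty.*

If $P_{\mathrm B}(C)=X$, the radius is infinite. Otherwise put

$$\varphi_{\mathrm B}(C)=\min_{x\in\bar P_{\mathrm B}(C)}\ \max_{y\in\pi_{\mathrm B}(x,C)}\ \min_{i\in N_k}\ \frac{\mathrm B_iC(y-x)}{\|\mathrm B_i\|_1\,\|y-x\|_1}.$$

**Theorem 1** (Podkopaev [8]) *If $\mathrm B$ is nonnegative with no zero row and $P_{\mathrm B}(C)\ne X$, then $\rho_{\mathrm B}(C)=\varphi_{\mathrm B}(C)$.*

**Proof.** For $x\in X$ and $A=[a_{lj}]\in\mathbf R^{k\times n}$, let

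$$f_x(A)=\max_{y\in X\setminus\{x\}}\ \min_{i\in N_k}\ \frac{\mathrm B_iA(y-x)}{\|\mathrm B_i\|_1\,\|y-x\|_1}. \tag{3}$$

The inner minimum is nonnegative for $y\in\pi_{\mathrm B}(x,A)$ and nonpositive for all other $y$. Hence $\varphi_{\mathrm B}(C)=\min_{x\in\bar P_{\mathrm B}(C)}f_x(C)$, and

$$f_x(A)\ge0\ \text{ for }x\in\bar P_{\mathrm B}(A),\qquad f_x(A)\le0\ \text{ for }x\in P_{\mathrm B}(A). \tag{4}$$

Put $s_j=1-2x_j$. For 0-1 vectors we have $y_j-x_j=s_j|y_j-x_j|$, so the fraction in (3) equals

$$\frac{\sum_{l,j}\beta_{il}\,|y_j-x_j|\cdot s_ja_{lj}}{\sum_{l,j}\beta_{il}\,|y_j-x_j|},$$

a weighted mean of the numbers $s_ja_{lj}$. A perturbation of norm at most $t$ lowers each of these numbers by at most $t$, and the perturbation $d_{lj}=-ts_j$ lowers each by exactly $t$. The same then holds for every mean, and hence for $f_x$:

$$\min_{\|D\|_\infty\le t}f_x(C+D)=f_x(C)-t\qquad(t\ge0). \tag{5}$$

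For $t<\varphi_{\mathrm B}(C)$ this value is positive for all $x\in\bar P_{\mathrm B}(C)$, and for $t>\varphi_{\mathrm B}(C)$ it is negative for one of them. By (4), a perturbation of norm at most $t$ cannot create a new B-efficient solution in the first case, and can in the second. Thus $\Omega_{\mathrm B}(C)=\{\varepsilon:\ 0<\varepsilon\le\varphi_{\mathrm B}(C)\}$, and $\rho_{\mathrm B}(C)=\varphi_{\mathrm B}(C)$. □

## 4 Conclusion

The proof explains the shape of the formula: each denominator is the total weight of a mean. We end with two complements, neither of which is needed for Theorem 1.

First, the same function $f_x$ measures the stability of an efficient solution. For untransformed criteria, radii of this kind are studied in [4, 9].

**Proposition 1** *Let $\mathrm B$ be nonnegative with no zero row, and let $x\in X$. Then $|f_x(C)|$ is the infimum of $\|D\|_\infty$ over all $D$ such that $x$ belongs to exactly one of the sets $P_{\mathrm B}(C)$ and $P_{\mathrm B}(C+D)$.*

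**Proof.** For $x\in\bar P_{\mathrm B}(C)$, apply (4) and (5). For $x\in P_{\mathrm B}(C)$ we have $f_x(C)\le0$. Raising the averaged numbers instead of lowering them gives

$$\max_{\|D\|_\infty\le t}f_x(C+D)=f_x(C)+t.$$

This is negative for $t<|f_x(C)|$ and positive for $t>|f_x(C)|$, so (4) applies again. □

Second, the nonnegativity of $\mathrm B$, which is built into the model of [8] and makes the fractions means, cannot be dropped.

**Proposition 2** *The equality $\rho_{\mathrm B}(C)=\varphi_{\mathrm B}(C)$ can fail if $\mathrm B$ has a negative entry, even when its diagonal entries equal $1$.*

**Proof.** Take

$$X=\{(0,0),(1,0),(1,1)\},\qquad \mathrm B=\begin{pmatrix}1&-1\\0&1\end{pmatrix},\qquad C=\begin{pmatrix}6&8\\4&-2\end{pmatrix}.$$

The three solutions have images $(0,0)$, $(2,4)$ and $(12,2)$ under $\mathrm BC$. Only the first is dominated, and

$$\varphi_{\mathrm B}(C)=\max\{\min\{1,4\},\min\{3,1\}\}=1.$$

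Let $\|D\|_\infty<2$. The perturbed images of $(1,0)$ and $(1,1)$ are

$$(2+d_{11}-d_{21},\ 4+d_{21})\quad\text{and}\quad(12+d_{11}+d_{12}-d_{21}-d_{22},\ 2+d_{21}+d_{22}).$$

The first has both coordinates positive if $d_{21}\le0$, and the second does if $d_{21}\ge0$. So $(0,0)$ remains dominated, and $\rho_{\mathrm B}(C)\ge2$. □
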